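\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,xspace,fullpage}

\newcommand{\push}{\textsc{Push}\xspace}
\newcommand{\pull}{\textsc{Pull}\xspace}
\newcommand{\Em}{E_{\max}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Randomized Rumor Spreading with Buffers:\\ An Elementary Proof of the Pull Bound for Regular Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the synchronous rumor spreading model of Kowalski and Thraves Caro, each node keeps its incoming messages in an unbounded FIFO buffer and reads one per round.
Their main upper bound for regular networks says that \pull finishes in $O(D^2\Delta\log\Delta)$ expected rounds on a connected network of degree $\Delta\ge2$ and diameter $D$.
We give an elementary, self-contained proof, which iterates one linear inequality along a shortest path.
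Simultaneous arrivals may be ordered by any adversary that does not see future random choices.
We also show that the companion bound stated for general networks is false, and our argument gives a replacement whose exponential base cannot be lowered by any positive constant.

\medskip\noindent
{\bf Keywords:} Rumor spreading, FIFO buffers, pull protocol, regular graphs, supermartingales.
\end{abstract}

\section{Introduction}\label{sec:intro}

In the rumor spreading problem, one node of a network knows a piece of information and all the others have to learn it.
Two basic randomized solutions go back to \cite{Demers,FG}.
In \push, each informed node repeatedly sends the rumor to a random neighbor.
In \pull, each uninformed node repeatedly asks a random neighbor for it.
The classical analysis lets a node handle any number of messages in one round.
Kowalski and Thraves Caro \cite{KT} let it handle only one, while the others wait in a buffer.
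This changes \pull considerably, because the rumor has to wait behind old requests.

Let $D$ be the diameter, $\Delta$ the maximum degree, and $\Em=\max_v\sum_{u\in N(v)}1/d_u$, where $N(v)$ is the set of neighbors of $v$ and $d_u$ is the degree of $u$.
Two upper bounds on the expected time of \pull are stated in \cite{KT}.
Theorem~2 there gives $O(D^2\Delta\log\Delta)$ for regular networks, and Theorem~3 gives $O(\Delta\log\Delta\,(\Em-1)^D)$ for all networks.

\paragraph{Our contributions.}
All results concern connected networks with $\Delta\ge2$, synchronous rounds and unbounded FIFO buffers, with ties broken without knowledge of future random choices.

We prove the $O(D^2\Delta\log\Delta)$ bound for regular networks at full strength, and with an exponential tail (Theorem~\ref{thm:regular}).
The proof shows that crossing an edge multiplies the elapsed time by $1+O(1/D)$ and adds an error term.
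Along a shortest path the factors multiply to a constant, so it only remains to add up the errors.
This replaces the layer-by-layer analysis of \cite{KT}, its coupon collector step, its appeal to limit theory for the queue length, and its nonlinear recurrence.
The only result we quote is the maximal form of Markov's inequality.

The argument in \cite{KT} takes fewer lines than ours, but it leaves two steps open.
First, a bound that holds for one buffer with constant probability is applied to all the buffers of a layer at once.
Second, arrivals are modeled by independent trials.
This is justified for requests but not for answers: a node keeps asking until it reads the rumor, so it may receive many copies, at times dictated by the queues of its neighbors.
Our proof needs only the sum of the delays along a path, and one short lemma controls the copies.

The bound stated for general networks cannot be proved, since it is false (Proposition~\ref{prop:lower}).
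Our argument gives instead the weaker bound $O(D^2\Delta^2\log\Delta\cdot\Em^{D+1})$ (Theorem~\ref{thm:general}).

Sections~\ref{sec:related} and~\ref{sec:model} describe earlier work and the model.
Section~\ref{sec:push} deals briefly with \push, Section~\ref{sec:pull} contains the results on \pull, and Section~\ref{sec:conclusions} lists open questions.

\section{Related work}\label{sec:related}

For the classical model, Feige, Peleg, Raghavan and Upfal \cite{FPRU} bounded the time of \push on $n$ nodes by $O(\Delta(D+\log n))$.
They follow the rumor along a shortest path and take a union bound over its endpoint, and we use the same plan.

Daum, Kuhn and Maus \cite{DKM} studied a version of \pull in which a node serves one request per round and drops the others.
When the served request is random, they showed that the slowdown is $O((\Delta/\Delta_{\min})\log n)$ with high probability, where $\Delta_{\min}$ is the minimum degree.
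Related restrictions are analyzed in \cite{GN,DK}.
No backlog builds up in these models.

The model with buffers, the parameter $\Em$, the distinction between receiving and reading the rumor, and the chain of stars used below all come from \cite{KT}.
The model also appears in \cite{KT13}, and Kiwi and Thraves Caro \cite{KiT} showed that FIFO queues can make spreading extremely slow.
We have not had access to the texts of these last two papers, so our comparisons and corrections refer to \cite{KT} only.

Two of our devices are standard in queueing theory: looking back to the last time a queue was empty \cite{Loynes}, and bounding arrivals by a straight line through an exponential martingale \cite{Kingman}.
We know of no earlier source for the way Lemma~\ref{lem:early} is used to count copies of the rumor.

\section{Model}\label{sec:model}

We work in the model of \cite{KT}.
The network is a connected undirected graph on a set $V$ of $n$ nodes, with diameter $D$ and maximum degree $\Delta\ge2$.
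We write $N[v]=N(v)\cup\{v\}$.
Time proceeds in rounds $1,2,\dots$, and in each round a node sends at most one message and reads at most one.

\paragraph{Buffers.}
Each node has an unbounded FIFO buffer, initially empty.
A message enters the buffer of its recipient in the round in which it is sent.
Messages of the same round are ordered at random or by an adversary, who may know everything except the random choices of later rounds.
A node whose buffer is nonempty at the start of a round reads the oldest message.
A node whose buffer is empty reads one of the arriving messages at once.
Our analysis of \pull remains valid if such immediate readings are postponed to the next round.

\paragraph{Rumor spreading problem.}
Initially only the \emph{source} is informed.
For any other node $v$, let $\sigma_v$ be the round in which a copy of the rumor first enters its buffer.
Let $\tau_v$ be the round in which $v$ reads that copy and becomes \emph{informed}.
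These times are $\infty$ if the events never happen, and both are $0$ for the source.

\paragraph{\push and \pull algorithms.}
In every round, every node \emph{picks} a uniformly random neighbor, independently of the past and of the other picks.
It does so whether or not it has anything to send.
Under \push, an informed node sends the rumor to its pick.
Under \pull, an uninformed node sends a request to its pick.
An informed node that reads a request answers it in the same round with a copy of the rumor.
Requests read by uninformed nodes are discarded.
Surplus copies of the rumor are also discarded, but reading one still takes a round.

\paragraph{Objective function.}
The spreading time is $T=\max_v\tau_v$.
Our upper bounds on $\Ex[T]$ hold for every source, with absolute implied constants.

\section{\push algorithm: buffers have no effect}\label{sec:push}

For completeness we recall Theorem~1 of \cite{KT}, with the same argument in condensed form.

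\begin{theorem}
For the same source and picks, \push informs each node in the same round with and without buffers.
\end{theorem}

\begin{proof}
Every message is a copy of the rumor.
The first messages to reach a node find its buffer empty, so one of them is read at once.
Hence, in both models, an uninformed node becomes informed exactly when an informed neighbor picks it.
\end{proof}

\section{\pull protocol: time bounds along a shortest path}\label{sec:pull}

We first see what can be true for general networks.
A path with at least four nodes has $\Em=3/2$, so the expression $\Delta\log\Delta\,(\Em-1)^D$ tends to zero as the path grows.
Thus Theorem~3 of \cite{KT} is false as stated.
The chain of stars from the same paper shows that it also fails for large $\Em$.

\begin{proposition}\label{prop:lower}
For every $c\in(0,1]$ there are $\gamma>1$ and a family of networks, of fixed maximum degree and unbounded diameter, on which every execution of \pull from a suitable source has $T=\Omega(\gamma^D(\Em-c)^D)$.
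The implied constant depends on $c$.
\end{proposition}

\begin{proof}
Fix an integer $\delta$ with $2/(\delta+1)<c$.
Take a path $z_1,\dots,z_d$ with $d\ge3$, attach $\delta$ leaves to each $z_i$, and let $z_1$ be the source.
Then $D=d+1$, $\Delta=\delta+2$ and $\Em-c\le\delta+2/(\delta+1)-c<\delta$.
No copy reaches $z_{i+1}$ in the first $\tau_{z_i}$ rounds.
During these rounds its leaves send it $\delta\tau_{z_i}$ requests, all of which it must read before the rumor.
So $\tau_{z_{i+1}}\ge\delta\tau_{z_i}+1$, and $T\ge\delta^{D-3}$.
\end{proof}

\subsection{Upper bounds}

Throughout, put
\[
K=\Delta+1,\qquad \eps=\frac1{D+1}.
\]
Note that $n\le K^D$.
Let $P_u(t)$ be the number of times $u$ is picked in rounds $1,\dots,t$.
Its mean is $E_ut$, where $E_u=\sum_{w\in N(u)}1/d_w$.
Since $\sum_uE_u=n$, we have $\Em\ge1$, and in a regular network $E_u=\Em=1$ for all $u$.
We measure the fluctuations around a node $v$ by
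\[
M_v=\max_{u\in N[v]}\ \sup_{t\ge0}\ \bigl(|P_u(t)-E_ut|-\eps\Em t\bigr)\ \ge0,
\]
and we set $Q_v(t)=(\Em-1+2\eps\Em)\,t+2M_v$.
This function increases with $t$, and the definitions give
\begin{equation}\label{eq:requests}
P_u(t)-P_u(r)\le t-r+Q_v(t)\qquad\text{for }u\in N[v]\text{ and }0\le r\le t.
\end{equation}
Finally, let $c_u(t)$ be the number of copies of the rumor that reach $u$ in rounds $1,\dots,t$.

\begin{lemma}\label{lem:fifo}
Let $u\in N[v]$, and suppose that a node $w$ picks $u$ in a round $t>\sigma_u$. Then
\[
\max\{\tau_u,\sigma_w\}\ \le\ t+Q_v(t)+c_u(t)+1\ \le\ \sigma_u+K(t-\sigma_u+1)+Q_v(t).
\]
\end{lemma}

\begin{proof}
Let $r<t$ be the last round, possibly $0$, at whose end the buffer of $u$ is empty.
Node $u$ reads a message in each of the rounds $r+2,\dots,t$.
By \eqref{eq:requests}, it receives at most $t-r+Q_v(t)+c_u(t)$ messages in rounds $r+1,\dots,t$.
So at most $Q_v(t)+c_u(t)+1$ messages remain after round $t$, and they are read within that many further rounds.
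This bounds $\tau_u$.
If $w$ is informed by round $t$, then $\sigma_w\le t$.
Otherwise its request of round $t$ arrives after the rumor, so it is answered when it is read.
This proves the first inequality.
The second follows from $c_u(t)\le\Delta(t-\sigma_u+1)$, which holds because each neighbor sends at most one message per round.
\end{proof}

The crude bound on $c_u(t)$ just used would cost an extra factor $\Delta$ in the main theorem.
To avoid this, call a pick of $u$ in round $t$ \emph{useful} if $t>\sigma_u$.
For an integer $s$, call it \emph{$s$-early} if
\[
\sigma_u<t\le\sigma_u+\lceil(s-\sigma_u)/K\rceil ,
\]
which implies $t\le s$.
Let $U_v(s)$ be the number of useful picks made by $v$ up to round $s$, with $U_v(s)=0$ for $s\le0$.
The point of the definition is that, even by the crude bound, an $s$-early pick brings the rumor by about round $s+Q_v(s)$.
On the other hand, at least one in $K$ of the opportunities for a useful pick up to round $s$ is $s$-early.
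So a node is unlikely to make many useful picks without making an early one.

\begin{lemma}\label{lem:early}
For every node $v$, integer $s\ge1$ and real $m\ge0$,
\[
\Pr[\,v\text{ makes no $s$-early pick and }U_v(s)\ge m\,]\le2^{-m/K}.
\]
\end{lemma}

\begin{proof}
Let $a_t$ and $b_t$ be the fractions of the neighbors of $v$ that would be, respectively, useful and $s$-early picks in round $t$.
Both are determined before round $t$.
A neighbor $u$ with $\sigma_u<s$ contributes $(s-\sigma_u)/d_v$ to $\sum_{t\le s}a_t$ and $\lceil(s-\sigma_u)/K\rceil/d_v$ to $\sum_{t\le s}b_t$.
The other neighbors contribute nothing.
Hence $\sum_{t\le s}(b_t-a_t/K)\ge0$.

Let $Z_t=0$ if the pick of $v$ in round $t$ is $s$-early, $Z_t=1+1/K$ if it is useful but not $s$-early, and $Z_t=1$ otherwise.
Given the earlier rounds, $Z_t$ has mean at most $1+a_t/K-b_t\le e^{a_t/K-b_t}$.
Therefore
\[
\Ex\Bigl[\prod_{t\le s}Z_t\Bigr]\le\Ex\Bigl[\prod_{t\le s}Z_t\,e^{b_t-a_t/K}\Bigr]\le1 .
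\]
On the event in question, $\prod_{t\le s}Z_t\ge(1+1/K)^m\ge2^{m/K}$.
Markov's inequality finishes the proof.
\end{proof}

For each node, fix a shortest path to it from the source.
Given an integer $x\ge1$, put $L=Kx$ and call an execution \emph{$x$-good} if the following conditions hold.
\begin{itemize}
\item[(A)] Whenever $\sigma_v<\infty$, every neighbor of $v$ picks $v$ in one of the rounds $\sigma_v+1,\dots,\sigma_v+L$.
\item[(B)] For all $v$ and $s\ge1$, if $v$ makes no $s$-early pick then $U_v(s)\le L+\eps s$.
\item[(C)] On each of the $n$ fixed paths, the values $M_v$ sum to at most $10(D+1)x$.
\end{itemize}

\begin{lemma}\label{lem:good}
The execution is $x$-good with probability at least $1-K^{10D}2^{-x}$.
\end{lemma}

\begin{proof}
(A) The picks after round $\sigma_v$ are independent of the history up to that round.
So a given node and neighbor violate (A) with probability at most $(1-1/\Delta)^{L}\le e^{-x}$.

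(B) By Lemma~\ref{lem:early}, a given node violates (B) with probability at most $\sum_{s\ge1}2^{-x-\eps s/K}\le2K(D+1)2^{-x}$.

(C) We use Ville's inequality \cite{Ville}: a nonnegative supermartingale that starts at $1$ ever exceeds $a>0$ with probability at most $1/a$.
An indicator $\xi$ of mean $p$ satisfies $\Ex[e^{\lambda(\xi-p)}]\le e^{p(e^\lambda-1-\lambda)}\le e^{p\lambda^2}$ for $|\lambda|\le1$.
Since the picks are independent,
\[
\exp\bigl(\pm\eps(P_u(t)-E_ut)-\eps^2\Em t\bigr)
\]
is a supermartingale for either sign.
A union bound over the two signs and over $u\in N[v]$ gives $\Pr[\eps M_v>y]\le2Ke^{-y}$, and so
\[
\Ex[e^{\eps M_v/2}]\le1+\int_0^\infty\tfrac12e^{y/2}\cdot2Ke^{-y}\,dy=2K+1 .
\]
Split a shortest path into five classes according to position modulo $5$.
The variable $M_v$ depends only on the picks made by nodes within distance $2$ of $v$, so the variables in one class are independent.
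By Markov's inequality, their sum exceeds $2x/\eps$ with probability at most $(2K+1)^{D+1}e^{-x}$.
If no class sum exceeds $2x/\eps$, then the path satisfies (C).

Altogether, the probability of a violation is at most
\[
n\bigl(\Delta+2K(D+1)+5(2K+1)^{D+1}\bigr)2^{-x}\le8K^D(2K+1)^{D+1}2^{-x}\le K^{10D}2^{-x},
\]
where the last step uses $8\le K^3$ and $2K+1\le K^3$.
\end{proof}

We can now bound the time to cross one edge by a deterministic argument.

\begin{lemma}\label{lem:recursion}
In an $x$-good execution, let $\sigma_v<\infty$ and $w\in N(v)$. Then
\[
\max\{\tau_v,\sigma_w\}\le
\begin{cases}
(1+5\eps)\,(\sigma_v+6L+4M_v)&\text{in a regular network,}\\
(1+2\eps)\,\Em\,(\sigma_v+2KL+2M_v)&\text{in any network.}
\end{cases}
\]
\end{lemma}

\begin{proof}
Put $\rho=\sigma_v+L$ and $Q=Q_v(\rho)$, which is finite by (C).
By (A), node $w$ picks $v$ in a round of $(\sigma_v,\rho]$.
The second bound of Lemma~\ref{lem:fifo}, with $u=v$, gives
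\[
\max\{\tau_v,\sigma_w\}\le\rho+KL+Q=(1+2\eps)\Em\,\rho+KL+2M_v ,
\]
which implies the claim for any network.

Now let the network be regular, so that $Q=2\eps\rho+2M_v$.
Put $s=\lceil\sigma_v-2K-Q\rceil\le\rho$.
Suppose that $v$ makes an $s$-early pick, say of $u$ in round $t$.
Then $t\le\rho$ and $K(t-\sigma_u)\le s-\sigma_u+K-1$.
Lemma~\ref{lem:fifo}, applied to this pick, gives $\sigma_v\le s+2K-1+Q<\sigma_v$, a contradiction.
So $v$ makes no $s$-early pick, and (B) gives $U_v(s)\le L+\eps\rho$.
This bound is trivial if $s\le0$.

The copies that reach $v$ answer distinct requests of $v$.
A request sent to $u$ before round $\sigma_u$ is discarded.
An answered request therefore either comes from a useful pick, or was sent to some $u$ exactly in round $\sigma_u$.
There are at most $\Delta$ requests of the latter kind.
Hence
\[
c_v(\rho)+1\le K+U_v(s)+(\rho-s)\le K+(L+\eps\rho)+(L+2K+Q)\le5L+\eps\rho+Q .
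\]
The first bound of Lemma~\ref{lem:fifo}, with $u=v$, now gives
\[
\max\{\tau_v,\sigma_w\}\le(1+\eps)\rho+2Q+5L=(1+5\eps)\rho+5L+4M_v ,
\]
which implies the claim.
\end{proof}

\begin{theorem}\label{thm:regular}
In the model of Section~\ref{sec:model}, on a regular network of degree $\Delta\ge2$ and diameter $D$, protocol \pull satisfies
\[
\Ex[T]=O(D^2\Delta\log\Delta).
\]
More precisely, with $C=e^5(6K+40)(D+1)$, we have $\Pr[T>Cx]\le K^{10D}2^{-x}$ for every integer $x\ge1$.
\end{theorem}

\begin{proof}
Consider an $x$-good execution and the fixed path $v_0,\dots,v_k$ from the source to an arbitrary node, where $k\le D$.
Apply Lemma~\ref{lem:recursion} to $v_0,\dots,v_k$ in turn, starting from $\sigma_{v_0}=0$.
Since $(1+5\eps)^{D+1}\le e^5$, condition (C) gives
\[
\tau_{v_k}\le e^5\sum_{i=0}^k(6L+4M_{v_i})\le Cx .
\]
The tail bound thus follows from Lemma~\ref{lem:good}.
Summing it, we obtain
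\[
\Ex[T]\le C\sum_{x\ge0}\min\{1,K^{10D}2^{-x}\}\le C\,(10D\log_2K+3)=O(D^2\Delta\log\Delta).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:general}
In the model of Section~\ref{sec:model}, on any network of maximum degree $\Delta\ge2$ and diameter $D$, protocol \pull satisfies
\[
\Ex[T]=O\bigl(D^2\Delta^2\log\Delta\cdot\Em^{D+1}\bigr).
\]
\end{theorem}

\begin{proof}
Iterate the second case of Lemma~\ref{lem:recursion} in the same way.
In an $x$-good execution this gives
\[
\tau_{v_k}\le e^2\Em^{D+1}\sum_{i=0}^k(2KL+2M_{v_i})\le C'x,\qquad C'=e^2\Em^{D+1}(2K^2+20)(D+1).
\]
As before, $\Ex[T]\le C'(10D\log_2K+3)$.
\end{proof}

By Proposition~\ref{prop:lower}, the base $\Em$ in Theorem~\ref{thm:general} cannot be replaced by $\Em-c$ for any fixed $c\in(0,1]$.
This remains so if the factor in front is any function of $\Delta$ times any polynomial in $D$.

\section{Conclusions}\label{sec:conclusions}

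The $O(D^2\Delta\log\Delta)$ bound for \pull on regular networks with buffers follows from one linear inequality per edge of a shortest path.
On general networks the same reasoning gives a factor of about $\Em$ per edge, rather than $\Em-1$.

We do not claim that the polynomial factors in either theorem are optimal.
In particular, it would be interesting to know whether Theorem~\ref{thm:general} holds with $\Delta$ in place of $\Delta^2$.
Bounded buffers, asynchronous executions and the combination of \push with \pull are not covered by our analysis.

\end{document}
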